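# Balanced Min Cost Flow on Coherent Networks with Convex Costs: The Matching Number Has Weisfeiler–Leman Dimension Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider balanced integer flows with separable convex costs on a skew symmetric network whose data are constant on the colours of a coherent configuration. No symmetry group is assumed. We prove that solvability and the optimal cost depend only on these data and on the intersection numbers of the configuration. Given these numbers and an oracle for the costs, the optimal cost can be computed in time polynomial in the number of colours and in the bit length of the numbers involved, even if the network is exponentially large. It follows that the two-dimensional Weisfeiler–Leman algorithm determines the matching number of a graph, and this dimension is best possible. The proof rests on a structure theorem for minimum cuts in coherent configurations, which gives the same result for edge-connectivity.

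**Keywords:** Matching; Skew Symmetric Network; Convex Cost Function; Coherent Configuration; Weisfeiler–Leman Algorithm; Minimum Cut

## 1. Introduction

Matching problems on general graphs can be written as balanced flow problems on skew symmetric networks [1,2]. Motivated by minconvex factors [3], Soller [4] studied balanced flows with separable convex costs and sought to transfer the methods for ordinary flows to them.

One of the most useful properties of an ordinary convex flow problem is that it can be averaged. If colour refinement sorts the network into classes that look alike, the optimal cost can be computed from the classes alone [5]. This fails for balanced flows. A hexagon and two disjoint triangles look alike, but only the hexagon has a perfect matching.

In this paper we show that averaging is restored once *pairs* of vertices are coloured. Suppose that the network is compatible with a coherent configuration, that is, with a stable colouring of the two-dimensional Weisfeiler–Leman algorithm (2-WL). We prove three statements.

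- The optimal cost equals the value of a linear program with three variables per edge colour. The program depends only on the intersection numbers and on the data of the colours.
- This program can be solved in time polynomial in the number of colours and in the bit length of the numbers involved.
- The colour average of an optimal balanced flow is a convex combination of optimal balanced flows.

The *Weisfeiler–Leman dimension* of a graph parameter is the least $k$ such that any two graphs not distinguished by $k$-WL have the same value. The closest earlier result is due to Anderson, Dawar and Holm [6]. They expressed the matching number in fixed-point logic with counting, which bounds its dimension by an unspecified constant. The fractional matching number has dimension one, see [7]. We find that the matching number has dimension exactly two, and that the same bound holds with weights, capacities and convex costs. To our knowledge the exact dimension was not known. Earlier symmetry reductions for integer problems, such as [8] and [9], start from a group action.

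The main step concerns undirected cuts. A minimum cut between $u$ and $v$ depends on two vertices, while a colouring of pairs only describes the network as seen from one vertex at a time. We prove that the smallest minimum cut is nevertheless visible from $u$ alone or from $v$ alone.

This extends results stating that edge-connectivity equals degree in connected graphs that are vertex-transitive [10], distance-regular [11], or a single colour of an association scheme. The last case was conjectured by Godsil [12] and proved by Sun, Yang and Xu [13]. Our theorem covers every pair of vertices, in every coherent configuration, with arbitrary symmetric nonnegative weights on the colours.

Section 2 introduces the networks and the configurations. Section 3 describes optimal balanced flows by a linear program. In Section 4 we prove the cut theorem, and in Section 5 we apply it to convex costs. Section 6 draws the consequences for matchings and discusses the limits of the result. Section 7 concludes.

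## 2. Skew Symmetric Networks and Coherent Configurations

**Definition: skew symmetric network**

A skew symmetric network $N$ consists of the following.

- A set $V$ of $n$ vertices, with an involution $i\mapsto i'$ that has no fixed point.
- A set $E$ of directed edges $(ij)$, $i\ne j$, which contains with $(ij)$ also its *mate* $(j'i')$.
- Integer demands with $b(i')=-b(i)$.
- For every edge, integer bounds $l(ij)\le \operatorname{cap}(ij)$ and a convex function $C_{ij}$ on the integers between them. Mates have the same bounds and costs.

An edge $(ii')$ is its own mate and is called a *loop*. We take the bounds of loops to be even. A value is *allowed* on an edge if it is an integer within the bounds and, in the case of a loop, even.

**Definition: solution**

A solution is a balanced admissible flow, that is, a vector $x$ of allowed values with

$$x_{ij}=x_{j'i'},\qquad e(i):=\sum_{(ji)\in E}x_{ji}-\sum_{(ij)\in E}x_{ij}=b(i). \tag{1}$$

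Our problem is

$$\min\ \sum_{(ij)\in E}C_{ij}(x_{ij})\quad\text{over all solutions }x. \tag{2}$$

The *network of a graph* $G$ has vertices $i,i'$ for $i\in V(G)$, a source $s$ and a sink $t=s'$. Its edges are $(ij')$ and $(ji')$ for every edge $ij$ of $G$, all $(si)$ and $(i't)$, and the loop $(ts)$. All demands are zero. In a solution, $x_{ij'}$ is the multiplicity of $ij$, $x_{si}$ is the degree of $i$, and $x_{ts}$ is twice the number of chosen edges. Hence (2) contains weighted matchings, capacitated $b$-matchings and minconvex factors of prescribed size.

**Definition: coherent configuration** [14]

A coherent configuration is a partition of $V\times V$ into $r$ *colours* with three properties.

- The diagonal is a union of colours.
- The transpose $R^T$ of a colour $R$ is a colour.
- The number $c(R_1,R_2;R_3)$ of vertices $k$ with $(i,k)\in R_1$ and $(k,j)\in R_2$ is the same for all $(i,j)\in R_3$.

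The numbers $c(R_1,R_2;R_3)$ are the *intersection numbers*. The diagonal colours divide $V$ into *fibres*. Each colour joins one fibre to one fibre, and the colours inside a fibre form a coherent configuration on it.

We call a matrix *uniform* if it is constant on every colour. The uniform matrices form a linear space that contains the identity and the all-ones matrix. It is closed under transposition, matrix products and entrywise products. Conversely, every such space comes from a coherent configuration [14].

Two consequences will be used. The row and column sums of a uniform matrix are constant on fibres. The equivalence relation generated by a set of colours is a union of colours, since it is the support of a power of a nonnegative uniform matrix.

**Definition: compatible, parameters**

The configuration is compatible with $N$ if $E$ and $\{(i,i'):i\in V\}$ are unions of colours, bounds and costs are constant on colours, and $b$ is constant on fibres. The *parameters* consist of the intersection numbers, the transposition map, the lists of diagonal colours, edge colours and colours of pairs $(i,i')$, and the demands, bounds and costs of the colours.

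In a compatible configuration the mate map permutes the colours. Indeed it acts on matrices by $M\mapsto PM^TP$, where $P$ is the uniform permutation matrix of the involution.

**Definition: cell, local set, copy**

The *cells at* a vertex $a$ are the nonempty sets $R(a)=\{i:(a,i)\in R\}$. A set is *local at* $a$ if it is a union of cells at $a$. It is *local* if it is local at some vertex. If $a^*$ is in the fibre of $a$, the *copy at* $a^*$ is obtained by replacing each cell $R(a)$ by $R(a^*)$.

The size of a cell is an intersection number, and

$$\text{every } i\in R_1(a)\text{ has exactly } c(R_2,R^T;R_1)\text{ partners } j\in R_2(a)\text{ with }(i,j)\in R. \tag{3}$$

So the intersection numbers determine how many vertices of each fibre a local set contains, and how many pairs of each colour leave it. All copies agree in these numbers.

**Lemma 1: contraction** (see [14])

Let $\sim$ be an equivalence relation that is a union of colours. Its classes carry a coherent configuration with the following properties.

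i) The preimage of a colour is a union of colours. In particular, the preimage of a set local at the class of $a$ is local at $a$.

ii) The block sums of a uniform matrix form a uniform matrix.

iii) If $V$ is one fibre, then the classes have equal size and form one fibre.

**Proof:**

Let $Z$ be the incidence matrix of vertices and classes. Then $ZZ^T$ is uniform. So is the diagonal matrix $\Delta$ of its row sums, and $Z^T\Delta^{-1}Z=I$.

Consider the matrices $M$ for which $ZMZ^T$ is uniform. They include the identity and the all-ones matrix. They are closed under transposition and entrywise products, and also under matrix products because

$$ZM_1M_2Z^T=(ZM_1Z^T)\,\Delta^{-1}\,(ZM_2Z^T).$$

They therefore define a coherent configuration that satisfies i). If $M$ is uniform on $V$, then so is $ZZ^TMZZ^T$, which gives ii). Statement iii) follows from i) and the uniformity of $\Delta$. ∎

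## 3. Optimality of Balanced Flows

The potentials used in [4] do not always certify an optimal balanced flow. Take two triangles of cost zero, join them by an edge of positive cost, and require degree one everywhere. The only solution uses the joining edge, whereas an unbalanced flow around the triangles costs nothing. We therefore do not rely on the algorithm of [4], and we keep track of parities explicitly.

Call $S\subseteq V$ *symmetric* if $S=S'$. Let $\delta(S)$ be the set of edges leaving $S$. Let $\beta(S)$ be the number of vertices of $S$ whose demand is positive and odd.

Suppose an integer vector $x$ agrees on mates and is even on loops. Then $e(i)$ is the outflow of $i'$ minus the outflow of $i$, and the total flow on the edges inside a symmetric set is even. If $S^+$ contains one vertex of each pair in $S$, we obtain

$$x(\delta(S))\equiv\sum_{i\in S^+}e(i)\pmod 2. \tag{4}$$

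For a solution, the right side is congruent to $\beta(S)$.

**Definition: the program (P)**

Let $K_{ij}$ be the convex hull of the points $(k,\ k\bmod 2,\ C_{ij}(k))$ with $k$ allowed on $(ij)$. The program (P) has variables $(x_{ij},p_{ij},y_{ij})\in K_{ij}$ that agree on mates. It minimizes $\sum y_{ij}$ subject to (1) and

$$\sum_{(ij)\in\delta(S)\setminus F}p_{ij}+\sum_{(ij)\in F}(1-p_{ij})\ \ge\ 1 \tag{5}$$

for all symmetric $S$ and all $F\subseteq\delta(S)$ with $|F|+\beta(S)$ odd.

By (4), the odd edges of a solution in $\delta(S)$ cannot be exactly $F$. So every solution, together with its parities and costs, is feasible for (P). For the converse we use a classical result.

**Theorem: Edmonds–Johnson** [15], [16, Chapter 36]

Let $M$ be an integer matrix in which the absolute values in each column sum to 2, and let $\hat b$ be an integer vector. For a set $I$ of rows, let $\delta(I)$ be the set of columns whose absolute values sum to 1 over $I$. The convex hull of the 0/1 solutions of $M\xi=\hat b$ is described by $M\xi=\hat b$, $0\le\xi\le1$ and

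$$\sum_{f\in\delta(I)\setminus\hat F}\xi_f+\sum_{f\in\hat F}(1-\xi_f)\ge1\qquad\text{for }\hat F\subseteq\delta(I)\text{ with }|\hat F|+\hat b(I)\text{ odd}. \tag{6}$$

**Lemma 2: rounding**

Let $(x,p,y)$ be feasible for (P). Then there is a random solution $z$ with $\mathbb E z=x$ and $\mathbb E\,C_{ij}(z_{ij})\le y_{ij}$ on every edge. Moreover, $z_{ij}$ always lies in an interval of length 2 that depends only on the allowed values, on $C_{ij}$ and on $(x_{ij},p_{ij},y_{ij})$.

**Proof:**

For each edge there is a random allowed value $k$ that has mean $x_{ij}$, is odd with probability $p_{ij}$, and has expected cost at most $y_{ij}$. Choose one of least variance, making the same choice whenever the data are the same.

Suppose its support contains $k_1$ and $k_2\ge k_1+3$. If $k_2-k_1$ is odd, move equal masses to $k_1+1$ and $k_2-1$. If it is even, move them to $k_1+2$ and $k_2-2$. This preserves the mean and the probability of being odd. By convexity it does not increase the cost, and it lowers the variance, a contradiction. So the support lies in an interval of length 2.

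Form a matrix $M$ with one row for each pair $\{i,i'\}$, expressing the excess at one of its two vertices. Each mate pair of edges that are not loops contributes $\operatorname{cap}-l$ columns, one for each unit of flow above $l$. Each loop contributes $(\operatorname{cap}-l)/2$ columns, one for every two units. In each column the absolute values sum to 2.

Let $\hat b$ be the demand minus the excess of the vector $l$. Sets $I$ of rows correspond to symmetric sets $S$. The columns in $\delta(I)$ are those of the edges in $\delta(S)$. Applying (4) to $l$ gives

$$\hat b(I)\equiv\beta(S)+l(\delta(S))\pmod 2.$$

On the $q$-th column of an edge put $\xi=\Pr[k\ge l+q]$, or $\xi=\Pr[k\ge l+2q]$ for a loop. Then $M\xi=\hat b$.

To check (6), let $\hat F_{ij}$ be the part of $\hat F$ belonging to $(ij)\in\delta(S)$. Let $F$ consist of the edges for which $l(ij)+|\hat F_{ij}|$ is odd. Then $|F|+\beta(S)$ is odd. The contribution of $(ij)$ to (6) is the expected Hamming distance between $\hat F_{ij}$ and the unary code of $k-l(ij)$. This is at least the probability that $k$ and $l(ij)+|\hat F_{ij}|$ differ in parity, which is the contribution of $(ij)$ to (5). Hence (6) holds.

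Consequently $\xi$ is the mean of a random 0/1 solution. This gives a random solution $z$ with mean $x$. Give each column the corresponding increment of $C_{ij}$ as its cost. By convexity, $C_{ij}(z_{ij})$ is at most $C_{ij}(l(ij))$ plus the cost of the chosen columns. The latter has expectation $\mathbb E\,C_{ij}(k)\le y_{ij}$.

Finally, columns with $\xi\in\{0,1\}$ are not random. So $z_{ij}$ stays between the least and the greatest value of $k$. ∎

## 4. Minimum Cuts

In this section we fix a coherent configuration on $V$ and a uniform symmetric matrix $w\ge0$ of undirected edge weights. We write $w(X)$ for the weight of the cut between $X$ and $V\setminus X$. We write $\lambda(u,v)$ for the least weight of a cut separating $u$ from $v$.

Let $V_1,V_2$ be disjoint nonempty sets. By submodularity, among the sets of minimum weight that contain $V_1$ and avoid $V_2$, one is contained in all the others. We call it the *smallest minimum cut from $V_1$ to $V_2$*. For single vertices it is denoted by $X_{uv}$.

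We start with the usual averaging argument, compare [5].

**Lemma 3:**

If $V_1$ and $V_2$ are local at $a$, then so is the smallest minimum cut $X$ from $V_1$ to $V_2$.

**Proof:**

Let $g$ be the average of the indicator $1_X$ over the cells at $a$. Let $Y,Z$ be two cells with total weight $w(Y,Z)$ between them. By (3),

$$w(Y,Z)\,(g_Y-g_Z)=\sum_{i\in Y,\,j\in Z}w_{ij}\,(1_X(i)-1_X(j)).$$

Taking absolute values and summing over pairs of cells gives

$$\int_0^1w(\{g\ge\tau\})\,d\tau=\sum_{\{i,j\}}w_{ij}\,|g_i-g_j|\le w(X).$$

For $0<\tau\le 1$ the level set contains $V_1$ and avoids $V_2$. So all these level sets are minimum cuts. One of them is the local set $\{g=1\}\subseteq X$, which must equal $X$. ∎

Let $A$ be a fibre with at least two vertices. For $a\in A$ let $S_a$ be the smallest minimum cut from $\{a\}$ to $A\setminus\{a\}$. It is local at $a$ by Lemma 3. Copying preserves weight and size, so the sets $S_a$ are copies of each other. We denote their common weight by $\kappa(A)$.

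These sets are pairwise disjoint. Indeed, for $a\ne a^*$ we have

$$w(S_a\setminus S_{a^*})+w(S_{a^*}\setminus S_a)\le w(S_a)+w(S_{a^*}).$$

The two differences still separate $a$ and $a^*$, respectively, from the rest of $A$. They are therefore minimum cuts and equal $S_a$ and $S_{a^*}$.

For a non-diagonal colour $R$ inside a fibre, call the simple graph with adjacency relation $R\cup R^T$ a *colour graph*. The next lemma is the statement conjectured by Godsil [12] and proved in [13]. Both papers use electrical networks. We include a short proof of the same kind.

**Lemma 4:**

Let $V$ be one fibre and let $G$ be a colour graph of degree $k$. A cut that contains an edge of $G$ contains at least $k$ edges of $G$.

**Proof:**

Let $uv$ be an edge of the cut. We work in its component, which has $\nu$ vertices.

The pseudo-inverse $H$ of the Laplacian $L$ of $G$ is a polynomial in $L$. It is therefore uniform and symmetric. So it has one value $H_0$ on the diagonal and one value $H_1$ on all edges. On the component we have $LH(u,\cdot)=1_{\{u\}}-1/\nu$. Evaluating at $u$ gives

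$$\rho:=H_0-H_1=\frac{1-1/\nu}{k}<\frac1k .$$

The same equation shows that every vertex $z\ne u$ has a neighbour at which $H(u,\cdot)$ is strictly larger. Following such neighbours leads to $u$ through a neighbour of $u$. Hence $H(u,z)\le H_1$ for $z\ne u$. The same holds with $v$ in place of $u$.

Put $\varphi=H(u,\cdot)-H(v,\cdot)$. This is the potential of a unit current from $u$ to $v$. We have $\varphi(u)=\rho$ and $\varphi(v)=-\rho$, and $|\varphi|\le\rho$ by the maximum principle.

Every neighbour $z\ne v$ of $u$ has $\varphi(z)=H_1-H(v,z)\ge0$. Since $(L\varphi)(u)=1$, these values satisfy

$$\sum_{z}\varphi(z)=(k+1)\rho-1<\rho. \tag{7}$$

The same statements hold at $v$ with the signs reversed.

We claim that no edge other than $uv$ carries more than $\rho$ units of current. Suppose such an edge $ij$ has $\varphi(i)-\varphi(j)>\rho$. Then $\varphi(i)>0>\varphi(j)$, and therefore $i\ne u$ and $j\ne v$. Either $\varphi(i)>\rho/2$ or $\varphi(j)<-\rho/2$. By symmetry we may assume the former.

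Let $Z=\{z\ne u:\varphi(z)>\rho/2\}$. This set contains neither $u$ nor $v$, so the net current out of $Z$ is zero. Current can enter $Z$ only from $u$. By (7), at most one neighbour of $u$ lies in $Z$, so less than $\rho/2$ enters. But more than $\rho$ leaves along $ij$. This contradiction proves the claim.

The edge $uv$ carries $2\rho$. If the cut has $q$ edges, it follows that $1\le(q+1)\rho<(q+1)/k$. Hence $q\ge k$. ∎

To pass from a single colour to arbitrary weights, we use a multiflow to eliminate the vertices outside one fibre.

**Theorem: Lovász–Cherkassky** [17,18]

Let $A$ be a set of terminals in an undirected graph with nonnegative weights. There is a fractional packing, within these weights, of paths between distinct terminals with the following property. For every $a\in A$, the total value of the paths ending at $a$ equals the minimum weight of a cut from $\{a\}$ to $A\setminus\{a\}$.

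**Lemma 5:**

Every fibre $A$ with at least two vertices has a colour graph all of whose edges $ij$ satisfy $\lambda(i,j)\ge\kappa(A)$.

**Proof:**

Write $\kappa=\kappa(A)$. We proceed in two steps.

i) We construct uniform symmetric weights $d\ge0$ on $A$, with weighted degree $\kappa$ at every vertex, such that

$$w(X)\ge d(X\cap A)\qquad\text{for all }X\subseteq V. \tag{8}$$

Take the Lovász–Cherkassky packing and send half the value of each path in each direction. Let $f(a,i,j)$ be the flow from $i$ to $j$ that originates at $a$. We set $f=0$ if $a\notin A$ or $i=j$. Then

$$\sum_a\big(f(a,i,j)+f(a,j,i)\big)\le w_{ij},\qquad \sum_j\big(f(a,j,i)-f(a,i,j)\big)=D(a,i). \tag{9}$$

Here $D$ vanishes outside $A\times A$. On $A\times A$ it is nonnegative off the diagonal, equals $-\kappa/2$ on the diagonal, and has row sums zero.

The *type* of a triple $(a,i,j)$ is the list of the colours of $(a,i)$, $(a,j)$ and $(i,j)$. Replace $f$ by its average over types. By coherence, all pairs of one colour extend in a given position to equally many triples of a given type. So summing the averaged function over any one coordinate gives the colour average of the original sum.

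Thus (9) continues to hold when $D$ is replaced by its colour average. The new $D$ keeps the properties listed above. Its column sums are constant on $A$ and hence also zero. Off the diagonal put $d=D+D^T$. Every vertex then has weighted degree $\kappa$.

By the second part of (9), the flow originating at $a$ carries at least $\sum D(a,a^*)$ across the cut $X$, where $a^*$ runs over the terminals on the other side. Summing over $a$ and using the first part of (9) gives (8).

ii) Let $G_1,\dots,G_q$ be the colour graphs on $A$. Let $G_s$ have degree $k_s$ and weight $d_s$ on each edge. Put $W_s=k_sd_s$, so that $\sum_s W_s=\kappa$. Number the graphs so that $W_1$ is largest. By (8), it suffices to show that $d(X)\ge\kappa$ whenever $X\subseteq A$ cuts an edge of $G_1$.

Let $\sim$ be the equivalence relation on $A$ generated by the colour graphs that $X$ does not cut. Its classes have a common size $h$, and $X$ is a union of classes. At most $h-1$ colour graphs are not cut, because they give a vertex distinct neighbours inside its class.

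Let $G_s$ be cut by $X$. None of its edges lies inside a class, since otherwise all of them would. Contract the classes. By Lemma 1, the block sums of $G_s$ form a symmetric uniform matrix supported on one colour and its transpose. So $G_s$ becomes a colour graph whose edges all have the same multiplicity. Its degree, counted with multiplicity, is $hk_s$. By Lemma 4, $X$ cuts at least $hk_s$ edges of $G_s$.

Let $\omega$ be the sum of $W_s$ over the graphs cut by $X$. Then $\omega\ge W_1$, and

$$d(X)\ \ge\ h\omega\ \ge\ \omega+(h-1)W_1\ \ge\ \kappa. \qquad ∎$$

**Theorem 1: minimum cuts are local**

Let $w\ge0$ be uniform and symmetric. For all $u\ne v$, the smallest minimum cut $X_{uv}$ is local at $u$ or local at $v$.

**Proof:**

Put $\theta=\lambda(u,v)$. The relation "$i=j$ or $\lambda(i,j)>\theta$" is an equivalence relation. Among the equivalence relations that are contained in it and are unions of colours, choose a maximal one, $\sim$.

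Every cut of weight at most $\theta$ is a union of classes of $\sim$. Contract these classes, and let $\bar u\ne\bar v$ be the classes of $u$ and $v$. The image $\bar X$ of $X_{uv}$ is the smallest minimum cut from $\bar u$ to $\bar v$. By Lemma 1 it suffices to show that $\bar X$ is local at $\bar u$ or at $\bar v$. From now on we work in the contracted configuration.

Let $A$ be the fibre of $\bar u$. If $|A|\ge2$, then $\kappa(A)\le\theta$. Otherwise Lemma 5 would give a colour graph none of whose edges is separated by a cut of weight at most $\theta$. Its preimage and $\sim$ would generate a larger equivalence relation of the kind considered, contrary to maximality.

*Case 1: $|A|\ge2$ and $\bar v\notin S_{\bar u}$.* Then $S_{\bar u}$ separates $\bar u$ from $\bar v$. So $\kappa(A)=\theta$ and $\bar X\subseteq S_{\bar u}$. Thus $\bar X$ is also a minimum cut from $\{\bar u\}$ to $A\setminus\{\bar u\}$. It follows that $\bar X=S_{\bar u}$, which is local at $\bar u$.

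*Case 2: $|A|=1$, or $|A|\ge 2$ and $\bar v\in S_{\bar u}$.* We show that $\{\bar u\}$ is a cell at $\bar v$. Let $(a,\bar v)$ have the same colour as $(\bar u,\bar v)$. Then $a\in A$, which gives $a=\bar u$ if $|A|=1$. Otherwise $\bar v\in S_a$, because $S_a$ is the copy of $S_{\bar u}$. These sets are disjoint for distinct vertices, so again $a=\bar u$.

Both $\{\bar u\}$ and $\{\bar v\}$ are therefore local at $\bar v$. By Lemma 3, so is $\bar X$. ∎

The *cell graph* at $a$ is obtained by contracting every cell at $a$ to one node and adding up the weights. It has at most $r$ nodes. By (3) it can be computed from the fibre of $a$, the intersection numbers and the values of $w$.

Theorem 1 shows that $\lambda(u,v)$ is the smaller of two minimum cut values, one in the cell graph at $u$ and one in the cell graph at $v$. In particular, $\lambda$ is constant on colours and is determined by the intersection numbers and the values of $w$.

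A set $X$ is *$T$-odd* if $|X\cap T|$ is odd. Let $|T|$ be even and positive. Padberg and Rao [19] proved that some minimum $T$-odd cut is a minimum cut between two vertices, and that such a cut can be found in polynomial time. It can even be chosen of the form $X_{uv}$ [20], a fact also used in [6]. We include the short argument.

**Corollary 1: odd cuts**

If $|T|$ is even and positive, then some $T$-odd cut of minimum weight is local.

**Proof:**

Add a small $\varepsilon>0$ to the weight of every pair. This adds $\varepsilon|X|(n-|X|)$ to $w(X)$. Choose a minimum $T$-odd cut for the new weights that is also a minimum cut between two vertices $u$ and $v$. Let $X$ be its smaller side, and let $u\in X$.

For small $\varepsilon$, the set $X$ has both minimality properties for $w$ as well. Hence $X_{uv}\subseteq X$. A proper inclusion would give $X_{uv}$ a smaller perturbed weight. So $X=X_{uv}$, and Theorem 1 applies. ∎

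## 5. Convex Costs

We return to problem (2) and fix a compatible coherent configuration.

**Definition: the reduced program (Q)**

The program (Q) is obtained from (P) by requiring the variables to be constant on colours and imposing (5) only for symmetric sets $S$ that are local.

Thus (Q) has variables $(x_R,p_R,y_R)\in K_R$ for each edge colour $R$, and its objective is $\sum_R|R|\,y_R$. There is one conservation equation for each fibre. If $\delta(S)$ contains $n_R$ edges of colour $R$, and $f_R$ of them lie in $F$, then (5) reads

$$\sum_R\big((n_R-f_R)\,p_R+f_R\,(1-p_R)\big)\ge1. \tag{10}$$

The parameters determine $|R|$, $n_R$ and $\beta(S)$. They also determine whether $S$ is symmetric, since this means that no pair $(i,i')$ leaves $S$. Hence (Q) depends only on the parameters.

**Lemma 6: averaging**

Let $z$ be a solution. The colour averages of $z_{ij}$, of $z_{ij}\bmod 2$ and of $C_{ij}(z_{ij})$ form a feasible point of (Q) whose value is the cost of $z$.

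**Proof:**

The sets $K_R$ are convex, and the mate map permutes the colours. The excess of the averaged flow at $i$ is the mean excess of $z$ on the fibre of $i$, which is $b(i)$. The total cost is unchanged. It remains to check (10).

Let $S$ be local at $a$. Choose $a^*$ uniformly from the fibre of $a$, and let $S^*$ be the copy of $S$ at $a^*$. Form $F^*$ by choosing, for each $R$, a uniformly random set of $f_R$ of the $n_R$ edges of colour $R$ in $\delta(S^*)$.

The set $S^*$ is symmetric and $|F^*|+\beta(S^*)$ is odd. So $z$ satisfies (5) for $S^*$ and $F^*$.

The number of vertices $a^*$ for which a given edge leaves $S^*$ is a sum of intersection numbers. It depends only on the colour $R$ of the edge. The edge therefore lies in $\delta(S^*)$ with probability $n_R/|R|$, and in $F^*$ with probability $f_R/|R|$. Taking expectations in (5) gives (10). ∎

For the converse we translate (5) into cuts, following Letchford, Reinelt and Theis [21]. Let $p\in[0,1]^E$ be constant on colours, equal on mates and zero on loops. Put $\mu_{ij}=\min\{p_{ij},1-p_{ij}\}$ on $E$, and $\mu_{ij}=0$ elsewhere. Define

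$$w_{ii'}=1,\qquad w_{ij}=\tfrac12(\mu_{ij}+\mu_{ji})\ \text{ for }j\ne i',\qquad F_0=\{(ij)\in E:p_{ij}>\tfrac12\}. \tag{11}$$

Let $T$ consist of the vertices $i$ for which the number of edges of $F_0$ leaving $i$, plus one if $b(i)$ is positive and odd, is odd.

The matrix $w$ is uniform and symmetric, and $T$ is a union of fibres. Every set with $w(S)<1$ is symmetric.

Now let $S$ be symmetric. The mate map exchanges the edges leaving $S$ with those entering $S$. It also pairs up the edges of $F_0$ inside $S$. Therefore

$$w(S)=\mu(\delta(S)),\qquad |S\cap T|\equiv\beta(S)+|F_0\cap\delta(S)|\pmod 2. \tag{12}$$

**Lemma 7: local inequalities suffice**

Such a vector $p$ violates an inequality (5) if and only if there is a local set $S$ with one of the following properties.

i) $S$ is $T$-odd and $w(S)<1$.

ii) $w(S)<2\mu_{ij}$ for some $(ij)\in\delta(S)$.

In either case, $p$ violates an inequality (5) for this local set $S$.

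**Proof:**

Given a symmetric $S$ and $F\subseteq\delta(S)$, call an edge of $\delta(S)$ *switched* if it lies in exactly one of $F$ and $F_0$. A switched edge contributes $1-\mu_{ij}\ge1/2$ to (5). Any other edge contributes $\mu_{ij}$. By (12), the parity condition in (5) says that $|S\cap T|$ plus the number of switched edges is odd.

Suppose $S$ has property i) or ii). Then $w(S)<1$, so $S$ is symmetric. If $S$ is $T$-odd, we switch no edge and obtain a violated inequality. Otherwise ii) holds. We switch $(ij)$ alone, and the left side of (5) is $w(S)+1-2\mu_{ij}<1$.

Conversely, let (5) be violated for some $S$ and $F$. At most one edge is switched.

If no edge is switched, then $S$ is $T$-odd and $w(S)<1$. When $|T|$ is odd, the local set $V$ has property i). When $|T|$ is even, Corollary 1 gives a local set with property i).

If $(ij)$ is switched, then $w(X_{ij})\le w(S)<2\mu_{ij}$. The set $X_{ij}$ is local by Theorem 1, and it has property ii). ∎

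We can now prove the main result.

**Theorem 2: reduction to the colours**

Let $N$ be a skew symmetric network with convex costs and a compatible coherent configuration.

i) Problem (2) has a solution if and only if (Q) is feasible, and the two optimal values are equal. In particular, solvability and the optimal cost depend only on the parameters.

ii) The colour average of a solution is a convex combination of solutions. The colour average of an optimal solution is a convex combination of optimal solutions.

iii) If a solution exists, then there is an optimal solution in which the flows on any two edges of the same colour differ by at most 2.

**Proof:**

By Lemma 6, every solution gives a feasible point of (Q) of the same value. By Lemma 7, every feasible point of (Q) is feasible for (P). By Lemma 2, it then gives a solution whose cost is at most its value. This proves i).

For ii), apply Lemma 2 to the point obtained by averaging a solution $z$. We obtain a random solution whose mean is the colour average of $z$ and whose expected cost is at most the cost of $z$. If $z$ is optimal, every outcome must be optimal.

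For iii), apply Lemma 2 to an optimal point of (Q). Again every outcome is optimal, and all edges of one colour receive the same interval. ∎

To solve (Q) we need a procedure that either accepts a given point or returns a violated constraint. The following procedure works with colours and cells only. It returns inequalities (5) in the form (10).

```
begin
  if a constraint (x_R, p_R, y_R) ∈ K_R, a mate equation or a
     conservation equation fails then return a violated inequality
  compute μ, w and F0 for every colour, and T for every fibre
  if |T| is odd then return (5) for S = V
  for every fibre A do
    begin
      build the cell graph at a vertex of A
      mark the cells that contain an odd number of vertices of T
      if some set S with an odd number of marked cells has w(S) < 1
         then return (5) for S with no switched edge
      for all distinct cells Y, Z and every colour R
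          of an edge from Y to Z do
        begin
          compute a minimum cut S from Y to Z in the cell graph
          if w(S) < 2 μ_R
             then return (5) for S with one such edge switched
        end
    end
  accept
end
```

**Theorem 3: complexity**

Let the parameters of a compatible configuration with $r$ colours be given. Let all bounds and demands have absolute value at most $U$. Let the costs be given by an evaluation oracle that returns rational numbers of at most $B$ bits. Then one can decide whether (2) has a solution, and compute its optimal cost, in deterministic time polynomial in $r$, $\log n$, $\log(U+1)$ and $B$.

**Proof:**

The procedure detects any local set with property i) or ii) of Lemma 7. A set found in the inner loop is $T$-even, since it has weight less than 1 and the preceding test found nothing. So every returned inequality is a violated constraint of (Q). By Lemma 7, every accepted point is feasible.

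There are at most $r$ cell graphs, each with at most $r$ nodes. On them we perform polynomially many minimum cut computations and one minimum odd cut computation each [19].

For rational polytopes of known encoding length, separation and optimization are polynomially equivalent [22, Theorem 6.4.9]. We use this twice.

First consider $K_R$. On each parity class, a linear function of $(k,\ k\bmod 2,\ C_R(k))$ is convex or concave in $k$. It can be minimized by binary search or by inspecting the endpoints. So we can optimize over $K_R$, and therefore separate from it, in polynomial time.

The whole procedure is thus a polynomial separation algorithm for (Q). This program has at most $3r$ variables, and the coefficients in (10) have $O(\log n)$ bits. Hence (Q) can be solved in the stated time. Theorem 2 completes the proof. ∎

As an example, let the vertices of a graph be all subsets of a $q$-element set. Let the data of a pair $(I,J)$ depend only on $|I|$, $|J|$ and $|I\cap J|$. There are $2^q$ vertices but only $O(q^3)$ colours, and the intersection numbers are sums of products of binomial coefficients. The optimal cost of any convex matching problem of this kind can be computed in time polynomial in $q$, $\log(U+1)$ and $B$.

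## 6. Consequences and Possible Improvements

The algorithm 2-WL starts from a colouring of pairs that records equality, adjacency and any given labels. It refines this colouring by the counts that define the intersection numbers until it is stable. The result is a coherent configuration. Two labelled graphs are *2-WL equivalent* if their stable colours correspond in a way that preserves the initial labels and the intersection numbers [14].

**Corollary 2: Weisfeiler–Leman dimension**

i) Two graphs that are 2-WL equivalent have the same matching number and the same edge-connectivity. Both parameters have Weisfeiler–Leman dimension exactly two.

ii) Let the labels include integer bounds and convex costs for edge multiplicities and vertex degrees. Then 2-WL equivalent graphs agree in solvability and optimal cost, also when the total number of chosen edges is prescribed.

**Proof:**

We extend the stable colouring of a graph to its network. A pair of vertices other than $s$ and $t$ receives the colour of the underlying pair, together with the information which of the two vertices are primed. Each of $s$ and $t$ is a fibre of its own, and a pair containing one of them is coloured by its two fibres.

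This configuration is coherent and compatible. Its parameters are determined by those of the graph. Theorem 2 now gives ii), and in particular the claim on the matching number.

For edge-connectivity, take $w$ to be the adjacency matrix. By Theorem 1, all values $\lambda(u,v)$ are determined by the intersection numbers.

Colour refinement, which is 1-WL, does not distinguish a hexagon from two triangles. These graphs differ in both parameters. ∎

Dvořák [23] showed that two graphs are 2-WL equivalent exactly when they receive equally many homomorphisms from every graph of treewidth at most two. These homomorphism counts therefore determine the matching number and the edge-connectivity.

**Corollary 3: maximum matchings**

Let the edge set of a graph $G$ be a union of colours of a coherent configuration. Whether an edge lies in some maximum matching depends only on its colour. Whether a vertex is missed by some maximum matching depends only on its fibre. If $G$ is connected and there is only one fibre, then $G$ has a matching that misses at most one vertex.

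**Proof:**

Apply Theorem 2 ii) to the network of $G$. If a maximum matching uses an edge, its average is positive on the whole colour of that edge. If it misses a vertex, its average degree is less than one on the whole fibre. This average is a convex combination of maximum matchings, which gives the first two statements.

For the last statement, suppose $G$ has no perfect matching. Then every vertex is missed by some maximum matching. By Gallai's lemma [16, Chapter 24], every maximum matching of such a connected graph misses exactly one vertex. ∎

The hexagon and the two triangles show that the dimension cannot be lowered. The spectrum is not sufficient either, since there are cospectral regular graphs with and without a perfect matching [24].

The constant 2 in Theorem 2 iii) is also best possible. Take the network of two isolated vertices, add the two loops $(ii')$ with bounds 0 and 2, allow degrees up to 2, and prescribe $x_{ts}=2$. The two source edges have the same colour, but in every solution one carries 0 and the other carries 2.

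Theorem 3 computes the optimal cost but does not write down an optimal flow, which may be exponentially long. It would be interesting to know when such a flow has a short description. The algorithm also relies on the ellipsoid method, and a combinatorial algorithm on the colours would be preferable. For a network without any regularity we have $r=n^2$, and the reduction saves no time.

## 7. Conclusion

We have shown that the optimal cost of a balanced flow with convex costs is determined by the parameters of any compatible coherent configuration, and that it can be computed from them in polynomial time. The reason is that every smallest minimum cut is a union of cells at one of its two terminals. As a consequence, the matching number and the edge-connectivity both have Weisfeiler–Leman dimension two.
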